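\documentclass[review]{elsarticle}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket,enumerate}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Fact}{Fact}

\newcommand\F{\mathbb{F}}
\newcommand\A{\mathbb{A}}
\newcommand\OO{\mathbb{O}}
\newcommand\PP{\mathbb{P}}
\newcommand\cO{\mathcal{O}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\bk{\mathbf{k}}
\newcommand\bM{\mathbf{M}}
\newcommand\nn{\mathfrak{n}}
\newcommand\ee{\mathrm{e}}
\DeclareMathOperator\GL{GL}
\DeclareMathOperator\Hom{Hom}
\DeclareMathOperator\Ext{Ext}
\DeclareMathOperator\Aut{Aut}
\DeclareMathOperator\End{End}
\DeclareMathOperator\Frob{Frob}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\ord{ord}
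\DeclareMathOperator\poly{poly}

\begin{document}
\begin{frontmatter}
\title{Quantum polynomial-time reconstruction of definable shapes over finite fields via the Langlands correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum advantages for geometric problems over finite fields are known for a few special shapes, such as spheres, and the advantage is not always one of running time.
We give a single method for all shapes of bounded complexity.
For every family of subsets of $\F_p^n$ defined by a fixed first-order formula, for example the projections of varieties of bounded degree, a quantum algorithm reconstructs an unknown member, up to an $O(1/p)$ fraction of the space, with $O(1)$ membership queries and in time polynomial in $\log p$.
On the line, $O(1)$ quantum samples suffice.
Classically, even finding the center of a ball takes $\Omega(n\log p)$ queries, and on the line it takes superpolynomial time if the shifted Legendre symbol problem does.
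The main step is an algorithm that finds the conductor of a Galois representation of any fixed rank from a state correlated with its trace function.
It runs the Drinfeld--Laumon construction of automorphic forms as a quantum circuit. By Lafforgue's theorem, the resulting state correlates with a periodic one, whose period is the conductor.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many superpolynomial quantum speedups, beginning with Shor's~\cite{shor}, come from detecting a period.
Curved geometric objects usually have no periods, and much less is known about them.
Childs, Schulman and Vazirani~\cite{CSV} obtained black-box speedups for problems about spheres over finite fields.
Li and Li~\cite{LL} showed that the center $t$ of a sphere $\{x\in\F_p^n : l(x-t)=r\}$, where $l(x)=\sum_j x_j^2$, can be found from $O(\log p)$ quantum samples, against $\Omega(n)$ classical ones.
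They claim no advantage in time, and they close by asking for further geometric problems with a quantum advantage.

In this article we consider the problem of recognizing an object from its shadow.
In real space, the shadow of a sphere is a solid ball of one dimension less, and we can locate it by searching for its outline.
Over $\F_p$ the shadow of a unit sphere is the \emph{ball}
\begin{equation}\label{eq:ball}
 B_t=\{x\in\F_p^n : \exists y\in\F_p,\ l(x-t)+y^2=1\}.
\end{equation}
It contains about half of all points, and they are scattered through the space, so the outline cannot be found by moving from inside to outside.
The same happens for the shadows of other varieties.

We treat all such shapes together.
Let $\varphi(a,x)$ be a formula built from polynomial equations with integer coefficients, Boolean connectives and quantifiers over $\F_p$, with free variables $a=(a_1,\dots,a_w)$ and $x=(x_1,\dots,x_n)$.
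It gives a \emph{definable family} $S_a=\{x\in\F_p^n:\varphi(a,x)\}$.
The parameter $a$ may be a center, a rigid motion, or the whole list of coefficients of an unknown variety.
Definable sets play the role over finite fields that semialgebraic sets play over $\mathbb R$.

\begin{Problem}\label{prob:main}
Fix $\varphi$ and a sufficiently large constant $C=C(\varphi)$.
Given a prime $p$ and access to $S_a$ for an unknown $a\in\F_p^w$, find $b\in\F_p^w$ with $|S_a\triangle S_b|\le Cp^{n-1}$.
\end{Problem}

An error of this order has to be allowed, since locating a hyperplane $\{x_1=a\}$ takes $\Omega(\sqrt p)$ queries~\cite{BBBV}.
For balls and large $p$, the only solution is the exact center (Section~\ref{sec:classical}).
A \emph{membership query} is an application of $\ket{x,z}\mapsto\ket{x,z\oplus 1_{S_a}(x)}$.
As in~\cite{LL}, a \emph{quantum sample} is a copy of $\ket{S_a}=|S_a|^{-1/2}\sum_{x\in S_a}\ket{x}$, and a classical sample is a uniform point of $S_a$.

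\begin{Theorem}\label{thm:main}
For every formula $\varphi$, a quantum algorithm solves Problem~\ref{prob:main} with bounded error, using $O(1)$ membership queries and time $\poly(\log p)$.
If $n=1$, then $O(1)$ quantum samples can replace the queries.

For the balls~\eqref{eq:ball}, every classical bounded-error algorithm needs $\Omega(n\log p)$ queries or samples.
For balls with $n=1$, none runs in time $\poly(\log p)$ unless the shifted Legendre symbol problem has such an algorithm.
\end{Theorem}

In particular, no keyed one-bit function defined by a fixed formula over $\F_p$ is pseudorandom against superposition queries.
Throughout, the formula and hence $n$ are fixed while $p$ grows, as in~\cite{CSV}; Li and Li fix $p$ and let $n$ grow.
Our constants depend heavily on $\varphi$.
The separation in time is conditional. An unconditional one would imply $\mathsf P\ne\mathsf{NP}$, because any $b$ consistent with $O(\log p)$ random queries is a solution with high probability.

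Earlier algorithms for shadows concern the sets $\{x:\exists y,\ y^m=g(x)\}$, which are described by multiplicative characters.
Van Dam, Hallgren and Ip~\cite{vDHI} recover a linear $g$ in polynomial time.
Russell and Shparlinski~\cite{RS} recover a monic squarefree $g$ from $O(\deg g)$ queries to its Legendre symbol, without an efficient measurement.
Senge~\cite[Section~10.20.2]{Senge} reports time $2^{O(\sqrt{\log p})}$ for quadratic $g$, and polynomial time when only the constant term of $g$ is hidden.
In all these problems the projection $(x,y)\mapsto x$ is an abelian cover.

The main difficulty in Theorem~\ref{thm:main} is that a general projection is not abelian, and characters may then say nothing about its image.
Take the set of values of $3y^5-10y^3+15y+a$.
The derivative in $y$ is $15(y^2-1)^2$, so for $p>5$ the geometric monodromy group is $A_5$, which has no nontrivial abelian quotient.
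By Weil's bound, the mean-zero part of the indicator of this set has correlation $O(p^{-1/2})$ with every additive or multiplicative character of a rational function of bounded degree.

We therefore work with Galois representations of arbitrary rank.
Let $F=\F_p(T)$, and fix a prime $\ell\ne p$ and an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$.
By a \emph{representation of rank $d$} we mean a continuous irreducible $\rho:\mathrm{Gal}(F^{\rm sep}/F)\to\GL_d(\overline{\mathbb Q}_\ell)$ that is ramified at finitely many places and has determinant of finite order.
Its \emph{trace function} $K_\rho(x)$, for $x\in\F_p$, is the trace of the geometric Frobenius at $T=x$ on the inertia invariants.
Its Artin \emph{conductor} $\nn_\rho$ is an effective divisor on $\PP^1$ supported exactly at the ramified places.
For a shadow, these places form the outline.

\begin{Theorem}\label{thm:conductor}
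Fix integers $d,c\ge1$ and a real $\delta>0$, and let $h=d(d+1)c$.
There is a quantum algorithm that takes $h$ copies of a state $\ket\Psi=\sum_{x\in\F_p}\Psi(x)\ket x$, runs in time $\poly(\log p)$, and outputs either ``fail'' or a divisor of degree at most $c$.
For every representation $\rho$ of rank $d$ such that $1\le\deg\nn_\rho\le c$ and
\begin{equation}\label{eq:corr}
 \Big|\sum_{x\in\F_p}\overline{K_\rho(x)}\,\Psi(x)\Big|\ge\delta\sqrt p,
\end{equation}
the output is $\nn_\rho$ with probability at least $(\delta/d)^{2h}/h!-o(1)$ as $p\to\infty$, uniformly in $\rho$ and $\Psi$.
\end{Theorem}

Thus $O(1)$ runs give, with high probability, a list containing $\nn_\rho$.
The state is arbitrary apart from~\eqref{eq:corr}, and $\rho$ may have infinite image and wild ramification.
For example, let $g$ be a hidden nonconstant polynomial of bounded degree, and let $\sqrt p\,\Psi(x)$ be the sign of the Kloosterman sum $\sum_{y\neq0}\ee(y+g(x)/y)$, where $\ee(z)=e^{2\pi iz/p}$.
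Normalized, this sum is a geometrically irreducible trace function of rank $2$ whose finite ramified points are the zeros of $g$~\cite{Katz}.
It has mean square $1+o(1)$~\cite{Deligne} and modulus at most $2$, so~\eqref{eq:corr} holds with $\delta=1/3$ and the list reveals the zeros of $g$.
No Kloosterman sum is evaluated along the way; whether that can be done efficiently is a question raised in~\cite{CSV}.

To prove Theorem~\ref{thm:conductor}, we merge the $h$ copies into a superposition over polynomials of degree $h$.
If $\Psi$ is proportional to $K_\rho$, the nonzero amplitudes are Fourier--Whittaker coefficients of the automorphic form attached to $\rho$ by Lafforgue's theorem~\cite{Lafforgue}.
We then sum the Fourier--Whittaker series coherently, by $d-1$ Fourier transforms alternating with changes of variables.
The automorphic form is a function of $d$ polynomials, and it depends only on their residues modulo the conductor.
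One more Fourier transform finds this period.

The series is due to Piatetski-Shapiro and Shalika~\cite{Shalika}.
Its description as a chain of Fourier transforms over vector bundles is due to Drinfeld~\cite{Drinfeld} and Laumon~\cite{Laumon}; see also~\cite{FGKV}.
Merging copies and erasing their labels by solving polynomial equations is a technique from~\cite{BCvD,DDW}, and solving a linear recurrence for this purpose appears in quantum interpolation~\cite{CvDHS}.
Our contribution is to show that the Drinfeld--Laumon chain is an efficient isometry which needs no knowledge of $\rho$, that copies of a one-variable state supply enough of its input, and that conductors suffice to learn every definable set.
We know of no earlier quantum algorithm that rests on the non-abelian Langlands correspondence.

\section{Classical lower bound}\label{sec:classical}

We prove the classical part of Theorem~\ref{thm:main}.
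Let $p$ be large and let $\chi$ be the Legendre symbol.
The polynomials $1-l(x-t)$ are squarefree and pairwise non-proportional, so neither one of them nor a product of two distinct ones is a constant times a square.
The Lang--Weil estimate gives $|B_t|=(\frac12+o(1))p^n$ and $|B_t\triangle B_{t'}|=(\frac12+o(1))p^n$ for $t\ne t'$.
A correct algorithm must therefore output $t$ itself.

Let $t$ be uniform, and consider a deterministic algorithm with at most $h$ samples and $h$ queries.
For each of the $p^{nh}$ sample tuples it has at most $2^h$ possible outputs.
For any center, each tuple has probability at most $(3/p^n)^h$.
The success probability is thus at most
\[
 p^{-n}\cdot p^{nh}\cdot 2^h\cdot(3/p^n)^h=6^h/p^n.
\]
By averaging, the same holds for randomized algorithms, so $h=\Omega(n\log p)$.

The shifted Legendre symbol problem asks for $t$, given an oracle for $x\mapsto\chi(x-t)$.
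Its classical hardness underlies Damg\aa rd's pseudorandom generator~\cite{Damgard}, and the known classical attacks take time $p^{\Omega(1)}$~\cite{KKK}.
For $n=1$ we have $x\in B_t$ if and only if $\chi(-1)\chi(x-1-t)\chi(x+1-t)\ge0$.
Two calls to the oracle thus simulate a membership query, and rejection sampling simulates a sample.
This proves the conditional statement.

\section{Quantum algorithm for the conductor}\label{sec:quantum}

In this section we prove Theorem~\ref{thm:conductor}. Implied constants depend on $d$, $c$ and $\delta$.
The proof has three parts.
\begin{enumerate}
\item We define isometries $J_1,\dots,J_{d-1}$ that do not depend on $\rho$ and have efficient circuits (Lemma~\ref{lem:J}).
\item We state the algorithm, and bound its success probability by the overlap of its state with a test vector (Lemma~\ref{lem:test}).
\item We construct the test vector from the automorphic form attached to $\rho$.
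\end{enumerate}

\subsection{The lifting isometries}

Every vector bundle of rank $j$ on $\PP^1$ over $\F_p$ is isomorphic to $E_\bk=\bigoplus_{i=1}^j\cO(-k_i)$ for a unique \emph{type} $\bk=(k_1\le\dots\le k_j)$.
Let $\Omega\cong\cO(-2)$ be the canonical bundle, and put $L_j=\Omega^{\otimes(d-j)}$ for $1\le j\le d$.
A \emph{$j$-pair} $(E,s)$ consists of a bundle $E$ of rank $j$ and degree $-h+\sum_{i\le j}\deg L_i$, and a map $s\in\Hom(E,L_j)$.
For $E=E_\bk$, the map $s$ is a tuple of polynomials $s_1,\dots,s_j\in\F_p[T]$ with $\deg s_i\le k_i-2(d-j)$.
In particular, a $1$-pair is given by one polynomial of degree at most $h$.

Isomorphisms of pairs act as the identity on $L_j$.
Let $\cH_j$ be the Hilbert space of functions $f$ on isomorphism classes of $j$-pairs, stored as
\begin{equation}\label{eq:store}
 \ket f=\sum_\bk|\Aut E_\bk|^{-1/2}\sum_{s}f(E_\bk,s)\ket{\bk,s},
 \qquad
 \|f\|^2=\sum_{[E,s]}\frac{|f(E,s)|^2}{|\Aut(E,s)|}.
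\end{equation}

Since $L_j=L_{j+1}\otimes\Omega$, Serre duality gives a perfect pairing $\langle\eta,s\rangle$ between $\Ext^1(L_{j+1},E)$ and $\Hom(E,L_j)$.
A class $\eta$ gives an extension
\[
 0\to E\to E^\eta\xrightarrow{\ s^\eta\ }L_{j+1}\to0 .
\]
Every $(j+1)$-pair with surjective map arises in this way, from a unique $E$ and a unique $\Aut E$-orbit of classes $\eta$.
Define $J_j:\cH_j\to\cH_{j+1}$ by
\begin{equation}\label{eq:J}
 (J_jf)(E^\eta,s^\eta)=\left(\frac{|\Hom(L_{j+1},E)|}{|\Ext^1(L_{j+1},E)|}\right)^{1/2}\sum_{s}f(E,s)\,\ee(\langle\eta,s\rangle),
\end{equation}
and let $J_jf$ vanish on non-surjective pairs.
Put $J=J_{d-1}\cdots J_1$, which is the identity if $d=1$.

\begin{Lemma}\label{lem:J}
Each $J_j$ is an isometry, with adjoint
\begin{equation}\label{eq:Jadj}
 (J_j^\dagger f')(E,s)=\left(\frac{|\Ext^1(L_{j+1},E)|}{|\Hom(L_{j+1},E)|}\right)^{1/2}\mathop{\mathbb E}_{\eta}\ f'(E^\eta,s^\eta)\,\ee(-\langle\eta,s\rangle).
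\end{equation}
A uniform circuit of size $\poly(\log p)$ implements $J$ on $\cH_1$ with error $O(p^{-1/2})$ in operator norm.
\end{Lemma}
The proof is in Appendix~\ref{app:J}.

\subsection{The algorithm and its success probability}

The algorithm has four steps.
\begin{enumerate}
\item Choose $x_0\in\F_p$ uniformly. Apply to each copy the permutation $x\mapsto1/(x-x_0)$, with $x_0\mapsto0$. From now on $T$ denotes the new coordinate.
\item Test whether the registers $x_1,\dots,x_h$ are distinct, and fail if they are not. Replace them by the polynomial $s=u\prod_i(T-x_i)$, with $u\in\F_p^*$ in uniform superposition.
\item Apply $J$.
\item Measure $\bk$, and measure $(s_1,\dots,s_d)$ in the Fourier basis. This gives linear functionals $\mu_i$ on the polynomials of degree at most $k_i$. If $k_1\ge2c$, find by linear algebra a monic $Q$ of least degree, at most $c$, such that
\begin{equation}\label{eq:recurrence}
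 \mu_i(QT^m)=0\qquad(1\le i\le d,\ 0\le m<c).
\end{equation}
Output the divisor of zeros of $Q$, written in the original coordinate. Fail if $k_1<2c$ or there is no such $Q$.
\end{enumerate}

To carry out step 2, we reversibly replace the tuple by its sorted version and the sorting permutation.
The input is symmetric, so the permutation is unentangled and can be discarded.
We then compute $s$, and erase $u$ and the sorted tuple by running randomized root finding coherently with error $O(1/p)$.
Writing $\Psi$ for the state after step~1, the branch that does not fail is the subnormalized vector $\xi\in\cH_1$ with
\begin{equation}\label{eq:xi}
 \xi\Big(u\prod_{i=1}^h(T-x_i)\Big)=\sqrt{h!}\,\prod_{i=1}^h\Psi(x_i)\qquad(x_i\text{ distinct}),
\end{equation}
and $\xi=0$ on all other polynomials.
Every step takes time $\poly(\log p)$.

\begin{Lemma}\label{lem:test}
Let $\rho$ have rank $d$ and be unramified at $\infty$, and let $\nn_\rho$ be the divisor of zeros of a monic $N$ with $1\le\deg N\le c$.
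Then there is $f\in\cH_d$ with the following properties.
\begin{enumerate}[(i)]
\item $\|f\|^2\le(d^{2h}+o(1))p^h$.
\item $(J^\dagger f)(u\prod_i(T-x_i))=\prod_iK_\rho(x_i)$ for $u\in\F_p^*$ and distinct $x_1,\dots,x_h\in\F_p$.
\item Step 4, applied to the state $\ket f/\|f\|$, finds $Q=N$ with certainty.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conductor}]
We have $|K_\rho|\le d$ by Fact~\ref{fact:newform} below.
With probability at least $1-c/p$ the point $x_0$ is unramified, and then $\rho$ is unramified at $\infty$ in the new coordinate.
Step 1 alters only one term of the sum in~\eqref{eq:corr}, so~\eqref{eq:corr} still holds with $\delta-o(1)$ in place of $\delta$.
Take $f$ from Lemma~\ref{lem:test}. By (ii) and~\eqref{eq:xi},
\[
 \braket{f|J\xi}=\braket{J^\dagger f|\xi}=\frac1{\sqrt{h!}}\sum_{x_1,\dots,x_h\text{ distinct}}\ \prod_{i=1}^h\overline{K_\rho(x_i)}\,\Psi(x_i).
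\]
There are $O(p^{h-1})$ tuples with a repeated entry. By Cauchy--Schwarz, including them changes the sum by $O(p^{(h-1)/2})$.
Hence $|\braket{f|J\xi}|^2\ge(\delta^{2h}-o(1))p^h/h!$.

Let $\Pi$ project onto the outcomes of step 4 that give $Q=N$.
By (iii) we have $\Pi\ket f=\ket f$, so by (i),
\[
 \|\Pi\ket{J\xi}\|^2\ge\frac{|\braket{f|J\xi}|^2}{\|f\|^2}\ge\frac{(\delta/d)^{2h}}{h!}-o(1).
\]
The errors of the circuits change this probability by $o(1)$.
\end{proof}

\subsection{Construction of the test vector}

Let $\A$ be the ring of adeles of $F$, and let $\OO=\prod_v\cO_v$ be the integral adeles.
Let $\cK(N)\subseteq\GL_d(\OO)$ consist of the matrices whose last row is $(0,\dots,0,1)$ modulo $N$.
Let $\psi(u)=\ee(\sum_v\mathrm{Tr}\,\mathrm{Res}_v(u_v\,dT))$, a character of $F\backslash\A$.
Let $\omega$ be the idele that equals $T^{-2}$ at $\infty$ and $1$ elsewhere; then $u\mapsto\psi(\omega u)$ has conductor $\cO_v$ at each place $v$.
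With $U$ the upper unitriangular group, the Whittaker coefficient of a function $\phi$ on $\GL_d(F)\backslash\GL_d(\A)$ is the average
\[
 W(g)=\int_{U(F)\backslash U(\A)}\phi(ug)\,\overline{\psi(u_{12}+\dots+u_{d-1,d})}\,du .
\]
For a place $v$, let $\alpha_v\in\mathbb C^d$ list the eigenvalues of Frobenius on the inertia invariants of $\rho$, padded with zeros.
Write $\mathsf S_\nu$ for the Schur polynomial of a partition $\nu$.

\begin{Fact}\label{fact:newform}
For every representation $\rho$, all entries of all $\alpha_v$ have modulus at most $1$.
If $\rho$ is as in Lemma~\ref{lem:test} and $d\ge2$, there is a function $\phi$ on $\GL_d(F)\backslash\GL_d(\A)/\cK(N)$ with the following properties.
\begin{enumerate}[(a)]
\item \emph{(Cuspidality.)} $\int_{V(F)\backslash V(\A)}\phi(ug)\,du=0$ for all $g$, whenever $V$ is the unipotent radical of a proper parabolic subgroup.
\item \emph{(Newness.)} $\int_{\cK(N')}\phi(g\kappa)\,d\kappa=0$ for all $g$ and all proper monic divisors $N'$ of $N$.
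\item Let $\tau=\diag(\tau_1,\dots,\tau_d)$ with $\tau_d=1$ and $|\tau_i|=p^{m_i}$. Put $\nu_i(v)=\ord_v(\tau_i\omega^{i-d})$, and suppose that $\nu_1(v)\ge\dots\ge\nu_d(v)$ for all $v$. Then
\begin{equation}\label{eq:W}
 W(\tau)=\prod_{i<j}p^{(m_i-m_j+1)/2}\cdot\prod_v\mathsf S_{\nu(v)}(\alpha_v).
\end{equation}
\end{enumerate}
\end{Fact}

This combines the following published results.
Lafforgue~\cite[Chapters VI and VII]{Lafforgue} attaches to $\rho$ a cuspidal automorphic representation $\pi$ that is tempered at every place and has the same local $L$- and $\varepsilon$-factors as $\rho$, hence the same conductor.
Temperedness gives the bound on $\alpha_v$.
By~\cite{JPSS,Matringe}, $\pi$ has a line of $\cK(N)$-fixed vectors and no nonzero $\cK(N')$-fixed vector. We take $\phi$ on this line.
Its Whittaker coefficient is nonzero and factors over the places~\cite{Shalika}.
The local factors are given by Shintani~\cite{Shintani} at unramified places and by Matringe~\cite[formulas (1) and (2)]{Matringe} at ramified ones.
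We scale $\phi$ to obtain the constant in~\eqref{eq:W}.

We now translate $\phi$ into the language of bundles.
For $g\in\GL_j(\A)$, let $\cE(g)$ be the bundle with generic fibre $F^j$ and local lattices $g_v\cO_v^j$. It has degree $\log_p|\det g|$.
For $j=d$ it carries a surjection $\sigma_g:\cE(g)\to\F_p[T]/N$, which sends $z$ to the last coordinate of $g^{-1}z$ modulo $N$.
This is Weil's bijection between $\GL_d(F)\backslash\GL_d(\A)/\cK(N)$ and isomorphism classes of bundles $E$ of rank $d$ with a surjection $\sigma:E\to\F_p[T]/N$.
We may thus write $\phi(E,\sigma)$, and we set $\phi(E,\sigma)=0$ when $\sigma$ is not surjective.
On $d$-pairs, where $L_d=\cO$, define
\begin{equation}\label{eq:f}
 f(E,s)=\phi(E,s\bmod N),\qquad f^\circ(E,s)=f(E,s)\cdot1[s\text{ is surjective}].
\end{equation}
The next lemma is Parseval's identity for the Fourier--Whittaker series. It is proved in Appendix~\ref{app:whittaker}.

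\begin{Lemma}\label{lem:parseval}
For $d\ge2$, the function $f^\circ$ has properties (i) and (ii) of Lemma~\ref{lem:test}.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Assume first that $d\ge2$, and take $f$ from~\eqref{eq:f}.

\emph{Only nearly balanced types occur.}
This is Harder's argument~\cite{Harder}.
Suppose that $k_{i+1}-k_i\ge c$. Write $E_\bk=E'\oplus E''$, where $E'$ consists of the first $i$ summands.
Any $(E_\bk,\sigma)$ with $\sigma$ surjective is represented by some $g=\diag(g',g'')\kappa$ with $\kappa\in\GL_d(\OO)$.
Let $V$ be the upper unipotent radical of block type $(i,d-i)$.
Let $\cK'\subseteq\cK(N)$ be the group of matrices congruent to $1$ modulo $N$, which is normal in $\GL_d(\OO)$.
Then
\[
 V(\A)\big/\big(V(F)\cdot(V(\A)\cap g\cK'g^{-1})\big)=H^1\big(\PP^1,\mathcal Hom(E'',E')(-\nn_\rho)\big)=0,
\]
because each summand of the last bundle has degree at least $k_{i+1}-k_i-c\ge0$.
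So $\phi(ug)=\phi(g)$ for all $u\in V(\A)$, and cuspidality gives $\phi(g)=0$.
On the support of $f$ all gaps $k_{i+1}-k_i$ are therefore less than $c$.
Since $\sum_ik_i=h+d(d-1)$, it follows that
\begin{equation}\label{eq:balanced}
 k_1\ge h/d-(d-1)c=2c .
\end{equation}
In particular, reduction modulo $N$ maps $\Hom(E_\bk,\cO)$ onto $R^d$, where $R=\F_p[T]/N$.

\emph{Properties (i) and (ii).}
Fix such a type and a surjective $\sigma$, and let $s$ be a uniform lift of $\sigma$.
With probability $1-1/p$ we have $\deg s_1=k_1$, so $s$ is surjective at $\infty$.
In that case $s$ can fail to be surjective only if one of the at most $k_1$ prime factors $P$ of $s_1$ divides $s_2$ and does not divide $N$.
For each $P$ this has probability at most $1/p$, because the polynomials $s_2+uN$ with $u\in\F_p$ are distinct modulo $P$.
So all but an $O(1/p)$ fraction of the lifts are surjective, and $\|f\|^2=(1+O(1/p))\|f^\circ\|^2$.
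Also $J^\dagger f=J^\dagger f^\circ$ by~\eqref{eq:Jadj}.
Lemma~\ref{lem:parseval} now gives (i) and (ii).

\emph{Property (iii).}
Let $(\bk,\mu)$ be an outcome with nonzero amplitude.
Then $k_1\ge2c$ by~\eqref{eq:balanced}.
Since $f(E_\bk,s)$ depends only on $s\bmod N$, the functional $\mu$ factors through $R^d$.
Hence $N$ satisfies~\eqref{eq:recurrence}.

Let $Q$ be any solution of~\eqref{eq:recurrence}, and put $N'=\gcd(N,Q)$.
Since $1,\dots,T^{c-1}$ span $R$, the functional $\mu$ vanishes on $QR^d=N'R^d$.
The amplitude of $(\bk,\mu)$ is thus a linear combination of sums of $\phi(E_\bk,\sigma)$ over residue classes of $\sigma$ modulo $N'$.
If a class contains a surjection $\sigma_g$, then its surjections are exactly the $\sigma_{g\kappa}$ with $\kappa\in\cK(N')$, because a unimodular row extends to an invertible matrix.
The sum over the class is then a multiple of $\int_{\cK(N')}\phi(g\kappa)\,d\kappa$.
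If $N'\ne N$, all these sums vanish by Fact~\ref{fact:newform}(b), contrary to the choice of $(\bk,\mu)$.
So $N$ divides $Q$, and step 4 finds $N$.

Finally let $d=1$, so that $k_1=h=2c$.
Put $f(0)=0$, and $f(s)=\prod_v\alpha_v^{\ord_vD}$ when $s\ne0$ has zero divisor $D$ as a section of $\cO(h)$.
Properties (i) and (ii) are immediate.
By class field theory, $f$ is a constant times a primitive Dirichlet character modulo $N$.
Its sums over residue classes modulo proper divisors of $N$ vanish, so the proof of (iii) applies.
\end{proof}

\section{From conductors to shapes}\label{sec:shapes}

We now prove the quantum part of Theorem~\ref{thm:main}.
Implied constants depend on the formulas involved.
We may assume that $p$ is large, since for $p\le C$ any $b$ solves Problem~\ref{prob:main}.
We use two results from the model theory of finite fields.

\begin{Fact}\label{fact:logic}
\begin{enumerate}[(a)]
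\item \emph{(Kiefe~\cite{Kiefe}.)} Every formula with free variables $z$ is equivalent, over all large $\F_p$, to a fixed Boolean combination of formulas $\exists y\,(g(z,y)=0)$, where $y$ is a single variable and $g$ is an integer polynomial.
\item \emph{(Chatzidakis, van den Dries and Macintyre~\cite{CDM}.)} For every definable family in $\F_p^n$ there is a constant $C$ such that each member is either \emph{small}, with at most $Cp^{n-1}$ points, or \emph{large}, with at least $p^n/C$ points.
\end{enumerate}
\end{Fact}

By (a), a fixed formula can be evaluated in time $\poly(\log p)$, by computing greatest common divisors with $y^p-y$.

\subsection{Definable subsets of the line}

\begin{Lemma}\label{lem:galois}
Let $n=1$. There is a constant $B$ such that from $a$ one can compute, in time $\poly(\log p)$, a nonzero $\Delta\in\F_p[T]$ of degree at most $B$ with the following property.
There are a Galois extension $\Lambda/F$ with group $G$ of order at most $B$, unramified at the finite places not dividing $\Delta$, and a class function $\beta:G\to\{0,1\}$, such that
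\[
 1_{S_a}(x)=\beta(\Frob_x)\ \text{ if }\Delta(x)\ne0,\qquad \beta(\gamma^m)=\beta(\gamma)\ \text{ if }\gcd(m,|G|)=1.
\]
\end{Lemma}
\begin{proof}
Apply Fact~\ref{fact:logic}(a) and substitute $a$, obtaining polynomials $g_i\in\F_p[T,y]$.
Those that are zero give constant conditions.
Let $g$ be the product of the distinct irreducible factors of the others. It is separable in $y$ because $p$ is large.
Let $\Lambda$ be its splitting field over $F$, and let $\Delta$ be its leading coefficient times its discriminant in $y$ (or $g$ itself if $\deg_yg=0$).
If $\Delta(x)\ne0$, then $g_i(x,y)$ has a root in $\F_p$ exactly when $\Frob_x$ fixes a root of $g_i$ in $\Lambda$.
This depends only on the conjugacy class of the cyclic group generated by $\Frob_x$.
\end{proof}

Let $G^0\trianglelefteq G$ be the subgroup fixing the constants of $\Lambda$.
The Frobenius elements of rational points all lie in one coset $\Gamma$ of $G^0$, which is stable under conjugation.
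Since $p>B$, the extension is tamely ramified and has bounded genus.
The Chebotarev theorem~\cite[Proposition~6.4.8]{FJ} then gives, for every bounded class function $\zeta$,
\begin{equation}\label{eq:cheb}
 \frac1p\sum_{x:\,\Delta(x)\ne0}\zeta(\Frob_x)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\zeta(\gamma)+O(p^{-1/2}).
\end{equation}

\begin{Lemma}\label{lem:search}
For every fixed formula $\theta(a,z)$, a classical bounded-error algorithm, given $a$, finds a tuple $z$ satisfying $\theta(a,z)$ or reports that none exists, in time $\poly(\log p)$.
\end{Lemma}
\begin{proof}
We find one coordinate at a time, quantifying the later ones existentially. So assume that $z$ is a single variable.
Compute $\Delta$ as in Lemma~\ref{lem:galois}, and test its roots in $\F_p$.
If some solution is not a root of $\Delta$, then $\beta$ is not identically zero on $\Gamma$.
By~\eqref{eq:cheb} the solutions then have density at least $1/(2B)$, and random trials find one.
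\end{proof}

Call an irreducible representation $\rho$ of $G$ \emph{visible} in $S_a$ if $\sum_{\gamma\in\Gamma}\beta(\gamma)\overline{\mathrm{tr}\,\rho(\gamma)}\ne0$.
The next lemma says that the ramification of the visible representations determines $S_a$ up to boundedly many choices.

\begin{Lemma}\label{lem:rigid}
Let $n=1$ and fix $c'$. There is a formula $\theta(b,N)$, in $b$ and the coefficients of a nonzero polynomial $N$ of degree at most $c'$, with the following properties for large $p$.
\begin{enumerate}[(a)]
\item For each $N$, the sets $S_b$ with $\theta(b,N)$ fall into $O(1)$ classes, where two sets are equivalent if their symmetric difference is small.
\item If every representation visible in $S_a$ is unramified at the finite places not dividing $N$, then $\theta(a,N)$ holds.
\end{enumerate}
\end{Lemma}
The proof is in Appendix~\ref{app:rigid}.

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

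There are boundedly many randomized steps below. We repeat each enough times to make its error probability a sufficiently small constant.

\emph{The line.}
Let $n=1$. We first decide whether $S_a$ is small, either by random queries or by looking for a repetition among $C+1$ measured samples.
If it is small, Lemma~\ref{lem:search} finds some $b$ with $S_b$ small, and we are done.
Otherwise a query on the uniform superposition, followed by a measurement of the answer, yields $\ket{S_a}$ with probability at least $1/C$.
So it is enough to use samples.

Let $\rho$ be visible in $S_a$.
Its rank is at most $B$, and by tameness its conductor has degree at most $c=B(B+1)$.
Up to isomorphism there are finitely many quadruples $(G,\Gamma,\beta,\rho)$.
Hence~\eqref{eq:cheb} gives a constant $\delta>0$ with $|\sum_{x\in S_a}\overline{K_\rho(x)}|\ge\delta p$, and $\ket{S_a}$ satisfies~\eqref{eq:corr}.

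Run the algorithm of Theorem~\ref{thm:conductor} a constant number of times for each $d\le B$.
Let $N$ be the monic polynomial whose zero divisor is the sum of the finite parts of all the outputs.
Its degree is bounded.
There are at most $B$ visible representations, so with high probability all their nonzero conductors appear among the outputs.
Then $\theta(a,N)$ holds by Lemma~\ref{lem:rigid}(b).

Having at most $C$ elements is a first-order condition.
By Lemma~\ref{lem:search} we can therefore search repeatedly for a $b$ that satisfies $\theta(b,N)$ and is inequivalent to all those found before.
By Lemma~\ref{lem:rigid}(a) this stops after $O(1)$ rounds, with a list that contains a set equivalent to $S_a$.

Measure $O(1)$ further samples, and keep the listed sets that contain them all.
By Fact~\ref{fact:logic}(b), with high probability we keep exactly those $S_b$ for which $S_a\setminus S_b$ is small.
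Output a kept $b$ such that $S_b\setminus S_{b'}$ is small for every kept $b'$.
The set equivalent to $S_a$ has this property, and any kept set with this property is equivalent to $S_a$.

\emph{Higher dimension.}
Choose $w+1$ independent lines $T\mapsto u_i+Tv_i$, with $u_i,v_i$ uniform in $\F_p^n$.
The restrictions $\{T:\varphi(a,u+Tv)\}$ form a definable family on the line, with parameter $(a,u,v)$, and a query to a restriction is a query to $S_a$.
So we can learn each of the $w+1$ restrictions up to $O(1)$ points.
By Lemma~\ref{lem:search} we then find $b$ such that the restrictions of $S_b$ agree with the learned sets to the same accuracy. Such a $b$ exists, because $a$ is one.
On each chosen line, $S_a\triangle S_b$ contains $u_i+Tv_i$ for only $O(1)$ values of $T$.

Fix any $b'$ for which $S_a\triangle S_{b'}$ is large.
The $p$ points $u+Tv$ are uniform and pairwise independent.
By Chebyshev's inequality, the probability that only $O(1)$ of them lie in $S_a\triangle S_{b'}$ is $O(1/p)$.
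The probability that this happens on all $w+1$ lines for some such $b'$ is at most $p^w\cdot O(p^{-w-1})$.
So with high probability $S_a\triangle S_b$ is small, as required.
\qed

\section{Conclusion}

Every definable family of shapes over prime fields can be learned with a constant number of quantum membership queries in polynomial time.
A non-abelian shadow need not have any period or any correlation with a character.
The Langlands correspondence gives a period after several copies are combined and transformed, and the transformation is an efficient quantum circuit.
We leave open whether quantum samples alone suffice when $n\ge2$, and whether the running time in Theorem~\ref{thm:conductor} can be made polynomial in the rank and the degree of the conductor.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}

Let $M$ be a line bundle and $\eta\in\Ext^1(M,E)$.
Restricting automorphisms of $(E^\eta,s^\eta)$ to the kernel $E$ gives an exact sequence
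\begin{equation}\label{eq:aut}
 1\to\Hom(M,E)\to\Aut(E^\eta,s^\eta)\to\mathrm{Stab}_{\Aut E}(\eta)\to1 .
\end{equation}

\emph{Isometry.}
We factor $J_j$ into two maps.
The first is the unitary Fourier transform from $\Hom(E_\bk,L_j)$ to $\Ext^1(L_{j+1},E_\bk)$, controlled on $\bk$.
It takes $\ket f$ to an $\Aut E_\bk$-invariant vector in each block.
The result is thus a combination of \emph{orbit states} $\ket X$, the uniform superpositions of $\ket{\bk,\eta}$ over single orbits $X$.
The coefficient of $\ket X$ is $\hat f(E_\bk,\eta)\,|\mathrm{Stab}(\eta)|^{-1/2}$, where $\hat f$ is the unitary transform of $f$ and $\eta\in X$.

Each $X$ corresponds to one orbit $X'$ of surjective pairs $(E_{\bk'},s')$, and this correspondence is a bijection.
The second map is the isometry $\ket X\mapsto\ket{X'}$.
For $f'\in\cH_{j+1}$, the coefficient of $\ket{X'}$ in $\ket{f'}$ is $f'(E^\eta,s^\eta)\,|\Aut(E^\eta,s^\eta)|^{-1/2}$.
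By~\eqref{eq:aut}, the composite therefore sends $f$ to the function $|\Hom(L_{j+1},E)|^{1/2}\hat f(E,\eta)$, which is~\eqref{eq:J}.
So $J_j$ is an isometry onto the functions supported on surjective pairs, and Fourier inversion gives~\eqref{eq:Jadj}.

\emph{Classical computations.}
The degrees of the summands of $E^\eta$ lie between the least and the greatest degree of a summand of $E\oplus L_{j+1}$.
Starting from $\cH_1$, we thus meet only a finite set of types, independent of $p$.

Given $\eta\in X$, we can compute a point of $X'$ by linear algebra of bounded size.
Indeed, a \v Cech cocycle for $\eta$ is a vector of Laurent polynomials of bounded degree, and it gives the transition matrix of $E^\eta$.
For $m$ in a bounded range, $H^0(E^\eta(m))$ is the solution space of a bounded linear system.
For increasing $m$, choose a basis of this space modulo the span of the multiples of the sections already chosen.
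The chosen sections give an isomorphism $E_{\bk'}\cong E^\eta$, and hence $s'$.
Conversely, given $(\bk',s')\in X'$, the same procedure splits $\ker s'$. The difference of right inverses of $s'$ on the two affine charts is then a cocycle for a point of $X$.

\emph{The circuit.}
The Fourier transform is a product of boundedly many transforms over $\F_p$.
For the second map, consider an orbit $Y=\Aut(E)\cdot y$ of either kind, with $E$ of rank at most $d$.
The action extends linearly to $\End(E)$, so $Y$ lies in the linear space $\overline Y=\End(E)\cdot y$, which depends only on $Y$.
The determinant is a nonzero polynomial of degree at most $d$ on $\End(E)$.
So automorphisms make up at least a $1-d/p$ fraction of $\End(E)$, and hence $|Y|\ge(1-d/p)|\overline Y|$.
It follows that $\|\ket Y-\ket{\overline Y}\|=O(p^{-1/2})$.

The state $\ket{\overline Y}$ can be prepared from any point of $Y$: compute a basis of $\overline Y$, prepare the subspace state, and uncompute the basis.
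We thus have efficient unitaries with
\[
 U_1\ket{\bk,\eta}\ket0=\ket{\bk,\eta}\ket{\overline{X'}},\qquad
 U_2\ket0\ket{\bk',s'}=\ket{\overline X}\ket{\bk',s'}
\]
for $(\bk,\eta)\in X$ and $(\bk',s')\in X'$.
Let $\sum_X|c_X|^2=1$.
Since distinct orbits are disjoint, both $U_1\sum_Xc_X\ket X\ket0$ and $U_2\sum_Xc_X\ket0\ket{X'}$ are within $O(p^{-1/2})$ of $\sum_Xc_X\ket X\ket{X'}$.
So $U_2^{-1}U_1$ implements the second map with error $O(p^{-1/2})$.
Composing the $d-1$ levels proves the lemma.
\qed

\section{Proof of Lemma~\ref{lem:parseval}}\label{app:whittaker}

The map $z\mapsto z\,dT$ identifies $\cE(\omega)$ with $\Omega$, so $L_j=\cE(\omega^{d-j})$.
For $0\le j<d$, a \emph{tail} is a sequence $\bM=(M_{j+1},\dots,M_d)$ of line bundles $M_i=\cE(\tau_i)$, regarded as subsheaves of the constant sheaf $F$, with $\tau_d=1$ and $M_i\subseteq M_{i+1}\otimes\Omega$.
Write $m_i=\deg M_i$, and let $\bM'$ be $\bM$ without its first entry.

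For the empty tail put $\Phi_\emptyset=f^\circ$.
For $j\ge1$, let $E$ have rank $j$ and satisfy $\deg E+\sum_{i>j}m_i=-h-d(d-1)$, and let $s\in\Hom(E,M_{j+1}\otimes\Omega)$.
Define recursively
\begin{equation}\label{eq:Phi}
 \Phi_\bM(E,s)=\mathop{\mathbb E}_{\eta\in\Ext^1(M_{j+1},E)}\Phi_{\bM'}(E^\eta,s^\eta)\,\ee(-\langle\eta,s\rangle).
\end{equation}
If $j+1<d$, the map $s^\eta$ is composed here with the inclusion $M_{j+1}\subseteq M_{j+2}\otimes\Omega$.

\emph{Comparison with Whittaker integrals.}
For $u\in\A^j$, let $n_j(u)$ be the identity matrix with $u$ placed above the diagonal in column $j+1$.
Put $\phi_d=\phi$ and
\[
 \phi_j(g)=\int_{(F\backslash\A)^j}\phi_{j+1}(n_j(u)g)\,\overline{\psi(u_j)}\,du .
\]
Then $\phi_1=W$.
Let $\mathrm{pr}$ denote the last coordinate on $F^j$. We claim that
\begin{equation}\label{eq:claim}
 \Phi_\bM(\cE(g),\mathrm{pr})=\phi_j(\diag(g,\tau_{j+1},\dots,\tau_d)),\qquad \Phi_\bM(E,0)=0,
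\end{equation}
whenever the left-hand sides are defined. For $j=d$ we require $g$ to have last row $(0,\dots,0,1)$.
In that case $\mathrm{pr}:\cE(g)\to\cO$ is surjective and reduces to $\sigma_g$, so the claim is~\eqref{eq:f}.

We use descending induction on $j$. For $g\in\GL_j(\A)$ and $u\in\A^j$ let
\[
 g_u=\begin{pmatrix}1&u\\0&1\end{pmatrix}\begin{pmatrix}g&0\\0&\tau_{j+1}\end{pmatrix}.
\]
The extension $0\to\cE(g)\to\cE(g_u)\xrightarrow{\mathrm{pr}}M_{j+1}\to0$ has class $u$ in
\[
 \Ext^1(M_{j+1},\cE(g))=\A^j/(F^j+\tau_{j+1}^{-1}g\,\OO^j).
\]
Serre duality is the residue pairing, so $\ee(\langle u,\mathrm{pr}\rangle)=\psi(u_j)$.
(Sign conventions are immaterial, since $(E,s)\cong(E,-s)$.)
Substituting the inductive hypothesis into~\eqref{eq:Phi} gives the first identity in~\eqref{eq:claim}.
For $s=0$ we get the same integral without the factor $\overline{\psi(u_j)}$.
Written in terms of $\phi$, it contains an inner integral over the unipotent radical of block type $(j,d-j)$, on which the remaining characters are trivial.
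It vanishes by cuspidality. This proves~\eqref{eq:claim}.

\emph{The norm.}
Define $\|\Phi_\bM\|^2$ by the second formula in~\eqref{eq:store}.
Pairs with $s=0$ contribute nothing, so we may group the terms of $\|\Phi_{\bM'}\|^2$ by the image $M_{j+1}$ of $s$.
For the empty tail, only the image $M_d=\cO$ contributes.
By~\eqref{eq:aut} and Parseval's identity for~\eqref{eq:Phi}, the terms with a given image add up to
\[
 \sum_{[E]}\frac{\sum_\eta|\Phi_{\bM'}(E^\eta,s^\eta)|^2}{|\Aut E|\,|\Hom(M_{j+1},E)|}
 =p^{-(\deg E-jm_{j+1}+j)}\,\|\Phi_\bM\|^2 .
\]
Here we used the Riemann--Roch formula
\begin{equation}\label{eq:RR}
 |\Hom(M_{j+1},E)|\big/|\Ext^1(M_{j+1},E)|=p^{\deg E-jm_{j+1}+j}.
\end{equation}
In rank one, a pair with image $M_1$ is unique up to isomorphism and has no nontrivial automorphisms. Its value is $W(\tau)$ by~\eqref{eq:claim}.

We now iterate down to rank one.
Along a full tail $(M_1,\dots,M_d)$, the bundle of rank $j$ has degree $m_1+\dots+m_j$, so the exponent in~\eqref{eq:RR} is $\sum_{i\le j}(m_i-m_{j+1}+1)$.
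Using~\eqref{eq:W}, we obtain
\begin{equation}\label{eq:norm}
 \|f^\circ\|^2=\sum_{(M_1,\dots,M_d)}\ \prod_{i<j}p^{-(m_i-m_j+1)}\,|W(\tau)|^2=\sum_{(M_1,\dots,M_d)}\ \prod_v|\mathsf S_{\nu(v)}(\alpha_v)|^2,
\end{equation}
where the sums run over full tails with $\sum_im_i=-h-d(d-1)$.

Write $M_i=M_{i+1}\otimes\Omega(-D_i)$.
These tails correspond to the tuples of effective divisors $(D_1,\dots,D_{d-1})$ with $\sum_ii\deg D_i=h$, and $\nu_i(v)=\sum_{j\ge i}\ord_vD_j$.
There are $(1+o(1))p^m$ effective divisors of degree $m$ on $\PP^1$.
So there are $(1+o(1))p^h$ tuples with $D_2=\dots=D_{d-1}=0$, and $O(p^{h-1})$ others.
The Schur polynomial $\mathsf S_\nu$ in $d$ variables is a sum of at most $d^{|\nu|}$ monomials, and $\sum_v|\nu(v)|\le h$.
Each term of~\eqref{eq:norm} is therefore at most $d^{2h}$. This proves (i).

\emph{The adjoint.}
Take $\bM=(L_2,\dots,L_d)$, and let $s\ne0$ have zero divisor $D_1$, so that $M_1=L_1(-D_1)$.
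Comparing~\eqref{eq:Jadj} with~\eqref{eq:Phi}, and using~\eqref{eq:RR}, \eqref{eq:claim} and~\eqref{eq:W}, we get
\[
 (J^\dagger f^\circ)(s)=\prod_{i<j}p^{-(m_i-m_j+1)/2}\,W(\tau)=\prod_v\mathsf S_{(\ord_vD_1,0,\dots,0)}(\alpha_v).
\]
If $D_1$ is a sum of distinct points $x_1,\dots,x_h\in\F_p$, the factor at $x_i$ is the sum of the entries of $\alpha_{x_i}$, which is $K_\rho(x_i)$. All other factors are $1$.
This proves (ii).
\qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Let $B'$ be a large constant.
Call a commutative unital $\F_p[T]$-algebra $R$ \emph{$N$-admissible} if it is free of rank at most $B$, has a basis in which the unit and the structure constants have degree at most $B'$, and has discriminant dividing $N^{B'}$.
Say that $R$ \emph{has a point over} $x$ if there is a homomorphism $R\to\F_p$ with $T\mapsto x$.

Let $\theta(b,N)$ state the following.
There are at most $B'$ $N$-admissible algebras $R_i$ such that, for all but at most $B'$ values of $x$, the truth value of $\varphi(b,x)$ is one and the same Boolean function of the statements ``$R_i$ has a point over $x$''.
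The algebras and their points are described by boundedly many field elements, and there are finitely many Boolean functions to consider.
So $\theta$ is a first-order formula.

\emph{Proof of (a).}
If $R$ is $N$-admissible, then $R[1/N]$ is a finite \'etale cover of degree at most $B$ of the affine line with the zeros of $N$ removed.
It is tame because $p>B$.
The geometric tame fundamental group of this curve is topologically generated by $\deg N$ elements~\cite[Expos\'e XIII, Corollaire 2.12]{SGA1}, and the arithmetic one by one more.
Hence there are $O(1)$ such covers up to isomorphism.
Each $S_b$ with $\theta(b,N)$ thus differs in $O(1)$ points from one of $O(1)$ sets that depend only on $N$.

\emph{Proof of (b).}
We use the notation of Lemma~\ref{lem:galois}.
Let $H\trianglelefteq G$ be the intersection of $G^0$ with the kernels of all visible representations.
By hypothesis, $H$ contains the inertia groups at all finite places not dividing $N$.
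The class function $\beta\cdot1_\Gamma$ is a linear combination of visible characters, so it is constant on cosets of $H$.

Suppose that $\gamma,\gamma'\in\Gamma$ have fixed points on exactly the same coset spaces $G/H'$, among those with $H\le H'\le G$.
Taking $H'=\langle\gamma\rangle H$ and $H'=\langle\gamma'\rangle H$ shows that their images generate conjugate subgroups of $G/H$.
So $\gamma'$ is conjugate to an element of $\gamma^mH$, with $m$ prime to the order of $\gamma H$.
Changing $m$ by a multiple of that order, we may take it prime to $|G|$.
Since $\Gamma$ is stable under conjugation and under multiplication by $H$, we have $\gamma^m\in\Gamma$, and hence $\beta(\gamma')=\beta(\gamma^m)=\beta(\gamma)$.

For $H\le H'\le G$, let $R_{H'}$ be the integral closure of $\F_p[T]$ in $\Lambda^{H'}$.
If $\Delta(x)\ne0$, then $\Frob_x$ has a fixed point on $G/H'$ exactly when $R_{H'}$ has a point over $x$.
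By the previous paragraph, membership of such an $x$ in $S_a$ is a Boolean function of these boundedly many statements.

It remains to check that $R_{H'}$ is $N$-admissible.
Its discriminant has bounded degree by tameness, and all its prime factors divide $N$, so it divides $N^{B'}$.
Let $\varpi:Y\to\PP^1$ be the cover with function field $\Lambda^{H'}$, and write $\varpi_*\cO_Y=\bigoplus_i\cO(-e_i)$.
We have $e_i\ge0$ because $H^0(Y,\varpi^*\cO(-1))=0$.
Moreover $2\sum_ie_i$ is the degree of the discriminant divisor, which is at most $B(B+1)$.
The summands give a basis of $R_{H'}$ in which the unit has constant coordinates.
The structure constants are maps $\cO(-e_i-e_j)\to\cO(-e_k)$, that is, polynomials of degree at most $e_i+e_j$.
So they have degree at most $B'$, and $\theta(a,N)$ holds.
\qed

\end{appendices}
\end{document}
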